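# Attainable Resilience in Financial Networks — Acyclic Equivalents and Sharp Contagion Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

As the shock to one bank grows, other banks fail one after another. We ask which lists of failure thresholds a financial system can have. The setting is the network and fire-sale model of Chen, Liu, and Yao, with proportional repayment, outside debt at every bank, and a continuous, positive inverse demand function. We first show that every network has an acyclic equivalent. It has no larger interbank shares, and its maximal equilibrium has the same defaults and price at every shock size. We then cap the interbank share of each bank's debt at $\theta$ and assume that no bank sells illiquid assets before the shock. A northwest corner rule decides exactly whether given banks, as part of some such system, can have thresholds at or below given targets. In a perfectly liquid market, the network built by the rule has the smallest network multiplier of all networks meeting the targets. For that market we also find the exact worst-case expected net worth of the infected banks, for every shock distribution. With fire sales we determine it within a factor $1-\theta$.

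**Keywords:** Systemic risk, resilience, fire sales, network multiplier, northwest corner rule

## 1 Introduction

A stress test is rarely run at a single level of severity. The regulator raises the loss of one institution and records the level at which each of the others gives way. We call this level the *resilience* of a bank, and the list of levels the *resilience profile* of the system. The profile shows at once how the system copes with moderate and with extreme shocks.

Chen, Liu, and Yao [9] estimate these levels by a resilience index, which combines net worths, the market price, and the network multiplier. Bilateral exposures are missing from their data, so they plot defaults against shock size for three hypothetical networks. The curves cross: the network that does best under small shocks does worst under large ones. This suggests a question. *Which such curves can be produced by any network at all?*

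The question cannot be settled one shock size at a time. A failed bank passes part of every further loss to its outside creditors, and that part can no longer infect anyone. Early failures therefore limit later ones.

### 1.1 Contribution of the Current Paper

Our first result holds for arbitrary illiquid holdings and bank-specific interbank shares. Every liability network can be replaced by an acyclic one, without raising any bank's interbank share, so that defaults, asset sales, and the price are unchanged at all shock sizes simultaneously (Theorem 2). Along one stress scenario, cycles of debt thus produce no default pattern that could not occur without them.

Our main result answers the question when interbank shares are at most $\theta$ and the unshocked system needs no fire sale. Given the net worths of $n$ banks and targets for their resilience, a greedy algorithm decides whether some such system containing these banks meets every target (Theorem 6). If so, it builds an acyclic one, with one additional bank and at most $2n-1$ links. In a perfectly liquid market the additional bank is unnecessary, and the algorithm characterizes the profiles exactly. The network it builds then has the *smallest* multiplier among all networks that meet the targets.

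We use this structure to bound contagion under a random shock. In a perfectly liquid market, chains are the worst case for the expected net worth of the infected banks, whatever the shock distribution (Theorem 9). The worst-case value is explicit for generalized Pareto tails. We also obtain a two-sided integral law that limits how robust or fragile a network can be across all shock sizes. With fire sales, our upper and lower bounds on expected contagion differ by a factor $1-\theta$.

### 1.2 Related Literature

The clearing model originates with Eisenberg and Noe [11], who also proved the concavity of repayments that we use. Theorem 12 of [9] bounds expected contagion from below for a known network.

The closest predecessor is Glasserman and Young [12]. Without fire sales, they show that a shock $Y$ to a bank with net worth $e_1$ and interbank share $\theta$ infects banks of total net worth at most $\theta(Y-e_1)^+$. This is best possible for a single $Y$. We determine what is possible for all $Y$ jointly, which sharpens the resulting bound in expectation, and we include the liquidity channel. Ahn, Chen, and Kim [2] compute worst-case default probabilities for a specified group of banks under partial network information. They can use richer information than we do, while our subject is the joint range of all the thresholds.

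Acemoglu, Ozdaglar, and Tahbaz-Salehi [1] establish the robust-yet-fragile property within regular networks. Banerjee and Feinstein [4] compute the thresholds of a given network under comonotonic shocks, and we solve an inverse problem. Amini and Feinstein [3] optimize over compressions of a network, which generally change its thresholds. Calafiore, Della Rossa, and Proskurnikov [8] seek the worst shock for a fixed network.

Three ideas are borrowed from elsewhere. Describing all achievable performance vectors is a theme of queueing theory [10, 7]. The northwest corner rule comes from transportation problems [5], and [9] uses a variant of it to build a ring-like network. Our acyclic equivalent is obtained by state elimination, a device familiar from optimal stopping [6].

### 1.3 Paper Organization

Section 2 sets up the model and removes cycles. Section 3 characterizes the attainable profiles, and Section 4 treats random shocks. Section 5 gives numerical illustrations, and Section 6 concludes. The proofs are collected in the appendix.

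## 2 Basic Model: Exact Resilience and the Role of Cycles

### 2.1 Notations

Vectors are rows, except that the all-ones vector $\mathbf 1$ is a column when it follows a matrix. Inequalities, the minimum $\wedge$, and positive parts are taken componentwise. We write $|v|$ for the sum of the entries of $v$, $P_D$ for a principal submatrix, $[k]=\{1,\dots,k\}$, and $u=(1,0,\dots,0)$. A prime denotes a right derivative.

### 2.2 The Equilibrium in Terms of Losses

A *system* consists of finitely many banks, with net worths $e>0$, illiquid holdings $\bar s\ge0$, and a relative liability matrix $P\ge 0$ with zero diagonal. The $i$th row sum of $P$ is the *interbank share* of bank $i$. All interbank shares are less than 1.

**Assumption 1.** The inverse demand function $Q:[0,\infty)\to(0,1]$ is continuous and nonincreasing, with $Q(0)=1$.

Bank 1 loses $Y\ge0$ on its external investments. Let $d=\ell-x$ be the gap between nominal liabilities and repayments. In terms of $d$, the sales $s$, and the price $q$, the equilibrium conditions (17)–(20) of [9] read

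$$
c=Yu+(1-q)\bar s-e,\qquad d=(c+dP)^+, \tag{1}
$$

$$
s=\bar s\wedge\frac{(Yu+dP+\bar s-e)^+}{q},\qquad q=Q(|s|). \tag{2}
$$

Bank $j$ defaults if $d_j>0$, in which case it sells all of $\bar s_j$.

We study (1)–(2) for all $Y\ge0$. Any bounded range of shocks is realized by actual balance sheets. Indeed, take $\ell=B\mathbf 1(I-P)^{-1}$, external investments $e-\bar s+B\mathbf 1$, and no liquid securities, with $B$ large.

For fixed $c$, the map $d\mapsto(c+dP)^+$ is a contraction in the $L_1$ norm. Iterating it from $0$ shows that its fixed point is continuous, nondecreasing, convex, and positively homogeneous in $c$. Hence $Q(|s|)$ is nondecreasing in $q$ and nonincreasing in $Y$ and $\bar s$. By Tarski's theorem there is a largest equilibrium price $q^*(Y)$. It is nonincreasing in $Y$ and $\bar s$, and the corresponding $d$ is nondecreasing in both.

As in [9], we always select this maximal equilibrium. The *resilience* of bank $j$ is

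$$
r_j=\inf\{Y\ge 0:\ \text{bank } j \text{ defaults}\}.
$$

### 2.3 An Acyclic Equivalent

**Theorem 2.** *For every system $(P,e,\bar s)$ there is an acyclic matrix $\tilde P\ge0$ with $\tilde P\mathbf 1\le P\mathbf 1$ and the following property. For every $Y\ge0$, the maximal equilibria of $(P,e,\bar s)$ and $(\tilde P,e,\bar s)$ have the same price, the same sales, and the same default set.*

To construct $\tilde P$, we list the banks in order of failure. A dollar lost by bank $k$ is followed through the banks that have already failed. It is then charged directly to the first bank later than $k$ that it reaches. This differs from netting, since new links may appear. The matrix $\tilde P$ depends on which bank is shocked, but not on the size of the shock.

## 3 The Attainable Resilience Profiles

### 3.1 Separating the Two Channels

Fix $\theta\in(0,1)$.

**Definition 3.** A *$\theta$-system* is a system with $P\mathbf 1\le\theta\mathbf 1$ and $\bar s\le e$.

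The condition $\bar s\le e$ says that, before the shock, every bank can pay its debts without selling illiquid assets. This is the initial situation described in Section 4 of [9]. Without it, a large bank could depress the price in the absence of any shock.

Let $d(y)$ solve (1) with shock $y$ and the price held at 1, and let $w(y)=yu+d(y)P$ be the vector of losses. Define

$$
T_j=\inf\{y:d_j(y)>0\},\qquad K(y)=|d(y)|,
$$

$$
A(y)=|e\wedge w(y)|,\qquad C(y)=\sum_{j:\,T_j\le y}e_j .
$$

Thus $T_j$ is the resilience of bank $j$ when only the network channel operates. We have $T_1=e_1<T_j$ for $j\ne1$, and $d_j(y)>0$ exactly when $y>T_j$.

The function $K$ is the total shortfall. Away from the thresholds, $K'=u_D(I-P_D)^{-1}\mathbf 1$, where $D$ is the default set. This is the *network multiplier* of [9] for a dollar lost by bank 1.

The function $A$ is the loss absorbed by bank capital. Since $A=|w|-|d|$, every $\theta$-system satisfies

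$$
C(y)\le A(y)\le y-(1-\theta)K(y). \tag{3}
$$

Our first lemma shows that, at its strongest, the liquidity channel rescales the shock axis.

**Lemma 4.** *Let $H(y)=\max_{0\le t\le y}tQ(A(t))$, with $H(\infty)=\infty$. If $\bar s\le e$, then bank $j$ defaults only if $Y>H(T_j)$. Moreover, for $Y>0$ we have $q^*(Y)\ge Y/y$, where $y$ is the least root of $yQ(A(y))=Y$. If $\bar s=e$, the default condition is also sufficient and the price bound is an equality.*

The second lemma links different shock sizes.

**Lemma 5.** *In a $\theta$-system, for all $y,t\ge0$,*

$$
C(y)+K(y)+K'(y)(t-y)\le t+\theta K(t). \tag{4}
$$

For $t<y$, inequality (4) is a lower bound on the multiplier $K'(y)$: the more capital has failed, the faster the shortfall must grow. By (3), a larger shortfall then leaves less loss for the remaining banks to absorb. These two inequalities turn out to be the only obstacles.

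### 3.2 Solution via a Northwest Corner Algorithm

We are given net worths $e_1,\dots,e_n>0$, with $n\ge 2$, and finite targets $0<\rho_2\le\dots\le\rho_n$. The targets are *attainable* if some $\theta$-system containing these $n$ banks, and possibly others, has $r_k\le\rho_k$ for $k=2,\dots,n$. Both the network and the illiquid holdings may be chosen. Write $E_k=e_1+\dots+e_k$.

We look for a network in which $d_i(y)=m_i(y-\tau_i)^+$. Bank $i$ then has a stock $\theta m_i$ of marginal loss to pass on to other banks. Assigning $f_{ik}$ of this stock to bank $k$ costs that bank $f_{ik}(\tau_k-\tau_i)$ by the time the shock reaches $\tau_k$. The algorithm always spends the oldest stock first. Set

$$
K_k(t)=\sum_{i\le k}m_i(t-\tau_i)^+,\qquad A_k(t)=t-(1-\theta)K_k(t).
$$

> **Northwest Corner Algorithm**
>
> - **Step 0.** Set $\tau_1=e_1$, $m_1=1$, the stock $a_1=\theta$, and $k=2$.
> - **Step 1.** Set $\tau_k=\inf\{t\ge0:\ tQ(A_{k-1}(t))>\rho_k\}$. If $\tau_k=\infty$, stop and *accept by collapse*. Otherwise, if $A_{k-1}(\tau_k)<E_k$, stop and *reject*.
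> - **Step 2.** Draw amounts $f_{ik}$ from the stocks $a_1,\dots,a_{k-1}$, emptying each before opening the next, until $\sum_{i<k}f_{ik}(\tau_k-\tau_i)=e_k$. Set $m_k=\sum_{i<k}f_{ik}$ and $a_k=\theta m_k$.
> - **Step 3.** If $k=n$, stop and *accept*. Otherwise increase $k$ by one and return to Step 1.

**Theorem 6.** *Under Assumption 1:*

*(i) The targets are attainable if and only if the algorithm accepts. They are then attained by an acyclic $\theta$-system with $n+1$ banks and at most $2n-1$ links.*

*(ii) If the algorithm accepts without collapse, this system has $r_k=\rho_k$ for $k=2,\dots,n$. Among all $\theta$-systems attaining the targets, it has the smallest multiplier $K'(y)$ for every $y<\tau_n$, and the lowest price $q^*(Y)$ for every $Y\le\rho_n$.*

Part (ii) may seem paradoxical, because a large multiplier is usually read as a sign of danger. But the multiplier counts how often a dollar of loss passes through a failed bank, and each passage sends at least a fraction $1-\theta$ of it out of the system. A network that brings down as much capital as possible must economize on these passages.

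When $Q\equiv1$ we have $\tau_k=\rho_k$, and the result becomes an exact description of the profiles.

**Corollary 7.** *Let $Q\equiv1$. There is a $\theta$-system on exactly the banks $1,\dots,n$ with $(r_2,\dots,r_n)=(\rho_2,\dots,\rho_n)$ if and only if the algorithm accepts. It can be chosen acyclic, with at most $2n-3$ links, and with the smallest multiplier at every shock among all $\theta$-systems attaining these targets.*

Equal targets give a sharp two-channel version of the bound in [12]. Define

$$
h(y)=\max_{0\le t\le y}\ t\,Q\big(t-(1-\theta)(t-e_1)^+\big). \tag{5}
$$

**Corollary 8.** *A common target $\rho$ for banks $2,\dots,n$, of total net worth $E$, is attainable if and only if $\rho\ge h(e_1+E/\theta)$. In particular, let $Q(s)=\exp(-\gamma s)$ with $0<\gamma e_1\le1$. Then $\rho$ is attainable for every $E$ if and only if*

$$
\rho\ \ge\ \frac{1}{\gamma\theta}\exp\big(-1-\gamma(1-\theta)e_1\big).
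$$

The critical shock is governed by the product $\gamma\theta$ of illiquidity and interconnectedness. Above it, no bound on the infected capital holds uniformly over $\theta$-systems.

## 4 Net Worth at Risk under a Random Shock

Now let $Y\ge 0$ be random, and let $X(Y)$ be the total net worth of the defaulting banks other than bank 1. Let $\Gamma$ be the supremum of $\mathbb E\,X(Y)$ over all $\theta$-systems, of any size, in which bank 1 has the given net worth $e_1$. For a function $g\ge0$ on $(e_1,\infty)$, define

$$
V(g)=\sup\Big\{\sum_{k=1}^{J}\theta^k(t_k-t_{k-1})\,g(t_k):\ J\ge 0,\ \ e_1=t_0<t_1<\dots<t_J\Big\}. \tag{6}
$$

**Theorem 9.** *Let $g(t)=\mathbb P(Y>h(t))$.*

*(i) If $Q\equiv1$, so that $h(t)=t$, then $\Gamma=V(g)$. The supremum is unchanged if only chains are allowed.*

*(ii) For every $Q$ satisfying Assumption 1, $(1-\theta)V(g)\le\Gamma\le V(g)$.*

If all banks other than bank 1 have net worth at least $\varepsilon$, the expected number of infected banks is therefore at most $V(g)/\varepsilon$. This is an upper counterpart to Theorem 12 of [9] that requires no bilateral data.

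The supremum (6) can be evaluated for a family that contains the uniform, exponential, and Pareto distributions.

**Corollary 10.** *Let $Q\equiv1$, and suppose that*

$$
\mathbb P(Y>e_1+z)=\pi\,\big[(1+\xi z/\sigma)^+\big]^{-1/\xi},\qquad z\ge0,
$$

*where $0<\pi\le1$, $\sigma>0$, and $\xi<1$. Then $\Gamma=\kappa\,\mathbb E(Y-e_1)^+$, where $\kappa\in(0,\theta)$ is the least nonnegative root of*

$$
\kappa=\theta\,\big(1-\xi(1-\kappa)\big)^{1/\xi}. \tag{7}
$$

*For $\xi=0$ the formulas are read as limits, so an exponential tail gives $\kappa=\theta\exp(\kappa-1)$. A uniform tail ($\xi=-1$) gives $\kappa=1-\sqrt{1-\theta}$.*

Averaging the bound of [12] over $Y$ gives $\theta$ in place of $\kappa$. The gap arises because no one network is worst at all shock sizes. The next result quantifies this.

**Corollary 11.** *Let $Q\equiv1$. Every $\theta$-system in which bank 1 has interbank share $\theta_1$ satisfies*

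$$
\theta_1\ \le\ \int_{e_1}^\infty\frac{X(y)}{y-e_1}\,\frac{dy}{y-e_1}\ \le\ \frac{\theta}{1-\theta}.
$$

*The lower bound is attained, and the upper bound is the supremum over $\theta$-systems.*

The integrand is the infected capital per dollar of residual shock, and the integral runs over a logarithmic scale of all shock sizes. When $\theta_1=\theta$ is small, the integral is nearly the same for every network. The topology then mainly decides at which shock sizes the fragility appears. This is a form of the robust-yet-fragile property that needs no symmetry.

## 5 Numerical Illustrations

**Example 12.** Take three banks of unit net worth, $\theta=1/2$, and $Q\equiv1$. The bound of [12] requires only $\rho_2\ge3$ and $\rho_3\ge5$. The algorithm gives $m_2=1/(\rho_2-1)$, and it accepts $\rho_2\le\rho_3$ exactly when

$$
\rho_2\ge3\qquad\text{and}\qquad\frac1{\rho_2-1}+\frac3{\rho_3-1}\le1 .
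$$

Thus $(3,7)$ and $(5,5)$ are attainable, but $(3,5)$ is not, even with cycles or additional banks. The boundary point $(4,5.5)$ is realized by $p_{12}=1/3$, $p_{13}=1/6$, and $p_{23}=1/2$. □

Table 1 lists the sharp constant of Corollary 10. The value $\theta=0.3$ is close to the largest ratio of interbank exposure to total assets reported for the German banks in [9]. At that level, with an exponential tail, the earlier bound is 2.4 times the true worst case.

| $\theta$ (bound from [12]) | Uniform | Exponential | Pareto, $\xi=1/2$ |
|---|---|---|---|
| 0.1 | 0.051 | 0.038 | 0.026 |
| 0.3 | 0.163 | 0.125 | 0.089 |
| 0.5 | 0.293 | 0.232 | 0.172 |
| 0.9 | 0.684 | 0.608 | 0.519 |

*Table 1: Worst-case expected infected net worth per unit of $\mathbb E(Y-e_1)^+$, in a perfectly liquid market.*

## 6 Conclusions

For a shock to one bank, the resilience targets that a $\theta$-system can meet are decided by a greedy rule, and sparse acyclic networks meet all of them. In a liquid market this yields sharp bounds on expected contagion.

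Two limitations remain. With fire sales, Theorem 6 is exact, but we have evaluated the worst-case expectation only within a factor $1-\theta$. Also, we use a cap on interbank shares and not each bank's interbank totals. Our necessary conditions and upper bounds remain valid when those totals are prescribed, but they need not remain sharp.

## A Proof of Main Results

### A.1 Proofs for the Results in Section 2

**Proof of Theorem 2.** In this proof the banks are relabeled according to an ordering, so the shocked bank need not come first.

*Step 1: the matrix attached to an ordering.* Let $z^k\ge0$ be the $k$th row of $(I-P_{[k]})^{-1}$, extended by zeros. Note that $z^k_k\ge1$. Put $\tilde p_{kj}=(z^kP)_j$ for $j>k$, and $\tilde p_{kj}=0$ otherwise. This matrix is acyclic.

Let $R$ be the block of $P$ with rows in $[k]$ and columns outside $[k]$. The $k$th row sum of $\tilde P$ is the last entry of the column $\omega=(I-P_{[k]})^{-1}R\mathbf 1$. From $R\mathbf 1\le(I-P_{[k]})\mathbf 1$ we get $\omega\le\mathbf 1$. Hence $\omega=P_{[k]}\omega+R\mathbf 1\le(P\mathbf 1)_{[k]}$, which proves $\tilde P\mathbf 1\le P\mathbf 1$.

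For a vector $c$, let $\delta^k=c_{[k]}(I-P_{[k]})^{-1}$, extended by zeros, with $\delta^0=0$. Let $\eta_k=c_k+(\delta^{k-1}P)_k$. The vector $(\delta^k-\delta^{k-1})(I-P)$ vanishes on $[k-1]$ and equals $\eta_k$ in position $k$. Therefore $\delta^k-\delta^{k-1}=\eta_kz^k$, and

$$
\delta^k=\sum_{i\le k}\eta_iz^i,\qquad(\delta^kP)_j=\sum_{i\le k}\eta_i\tilde p_{ij}\quad(j>k). \tag{8}
$$

*Step 2: one ordering serves a whole monotone path.* Let $c(t)$, $0\le t\le1$, be continuous and nondecreasing, with $c(0)=-e$. We choose the ordering inductively, starting from $t_0=0$.

Suppose the first $k-1$ banks have been chosen. For each remaining bank $j$, the function $c_j+(\delta^{k-1}P)_j$ is continuous and nondecreasing in $t$. Let $t_k$ be the infimum of the $t\ge t_{k-1}$ at which one of these functions is positive. Choose as bank $k$ one whose function is positive for all $t>t_k$. If no such function is ever positive, set $t_k=1$ and complete the ordering arbitrarily.

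On $[0,t_1]$ we have $c\le0$, so $d=0$ under both matrices. Now let $t\in(t_k,t_{k+1}]$ with $k\ge 1$. Then $\eta_1,\dots,\eta_k>0$, and $c_j+(\delta^kP)_j\le0$ for $j>k$. By (8), $\delta^k$ is positive on $[k]$, so it is the solution of $d=(c+dP)^+$.

Put $\tilde d=(\eta_1,\dots,\eta_k,0,\dots,0)$. By (8) again, $(c+\tilde d\tilde P)_j$ equals $\eta_j$ for $j\le k$ and equals $(c+\delta^kP)_j$ for $j>k$. Thus $\tilde d=(c+\tilde d\tilde P)^+$. Along the path, the two matrices therefore give the same default set and the same losses to the other banks.

*Step 3: finitely many shocks.* Let $0\le Y_1<\dots<Y_J$. Put $q_l=q^*(Y_l)$ for $l\ge 1$, and $(Y_0,q_0)=(0,1)$. Join the points

$$
(Y_0,q_0),\ (Y_1,q_0),\ (Y_1,q_1),\ (Y_2,q_1),\ \dots,\ (Y_J,q_J)
$$

by segments. The vector $c$ in (1) is nondecreasing along this staircase, so Step 2 applies. By (2), both matrices give the same sales at $(Y_l,q)$ for every $q\in[q_l,q_{l-1}]$.

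Consequently, under $\tilde P$ and the shock $Y_l$, the price $q_l$ is an equilibrium price and no price in $(q_l,q_{l-1}]$ is. No equilibrium price exceeds $q_{l-1}$ either. This is trivial for $l=1$, and for $l>1$ it follows by induction, because the maximal price is nonincreasing in the shock. Hence the maximal equilibria have the same price, sales, and default set at $Y_1,\dots,Y_J$.

*Step 4: all shocks.* There are finitely many orderings. If each failed at some shock, these shocks would form a finite set on which no ordering works, contrary to Step 3. □

### A.2 Proofs for the Results in Section 3

**Proof of Lemma 4.** By monotonicity in $\bar s$, it suffices to treat $\bar s=e$. At $Y=0$ the maximal equilibrium has $q=1$ and no default.

For $Y>0$, put $y=Y/q$. Then $c=q(yu-e)$, so homogeneity gives $d=q\,d(y)$ and $s=e\wedge w(y)$. Market clearing becomes $yQ(A(y))=Y$. The left side is continuous, vanishes at $0$, and tends to infinity because $A\le|e|$. The largest price corresponds to the least root.

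Bank $j$ defaults exactly when this root exceeds $T_j$. By the intermediate value theorem, that happens exactly when $H(T_j)<Y$. □

**Proof of Lemma 5.** Let $W(t)=\sum_{j:T_j\le y}w_j(t)$. This function is convex, and $W(t)\le|w(t)|\le t+\theta K(t)$.

For $t\ge y$ close enough to $y$, every bank in the sum has $w_j=e_j+d_j$, and every other bank has $d_j=0$. Hence $W(t)=C(y)+K(t)$ for such $t$. The left side of (4) is therefore the right tangent line of $W$ at $y$, and it lies below $W$. □

**Proof of Theorem 6.** Write $M_k=\sum_{i\le k}m_i$ and $L_k(t)=\sum_{i\le k}m_i(t-\tau_i)$. Amounts $f_{ij}$ that are never drawn are zero.

*Part 1: the algorithm is well defined.* Suppose banks $1,\dots,k$ have been processed and $\tau_1\le\dots\le\tau_k$. For $2\le j\le k$, Step 2 gives $\sum_if_{ij}(t-\tau_i)=e_j+m_j(t-\tau_j)$. Also $e_1+m_1(t-\tau_1)=t$. Summing, for all $t$,

$$
\sum_{j=2}^k\sum_{i<j}f_{ij}(t-\tau_i)=E_k+L_k(t)-t. \tag{9}
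$$

Subtracting (9) from $\theta L_k(t)$ shows that the current stocks satisfy

$$
\sum_{i\le k}a_i(t-\tau_i)=A_k(t)-E_k\qquad(t\ge\tau_k). \tag{10}
$$

Comparing slopes gives $1-(1-\theta)M_k=\sum_ia_i\ge0$. So $A_k$ is nondecreasing and nonnegative, and the next Step 1 makes sense.

Suppose that step does not stop. We claim $\tau_{k+1}\ge\tau_k$. For $k=1$, this follows from $\tau_2\ge A_1(\tau_2)\ge E_2$. For $k\ge2$, it follows from $A_k=A_{k-1}$ on $[0,\tau_k]$ and $\rho_{k+1}\ge\rho_k$.

By (10), the test in Step 1 then says that $\sum_ia_i(\tau_{k+1}-\tau_i)\ge e_{k+1}$. So Step 2 can be completed, and it uses only stocks with $\tau_i<\tau_{k+1}$.

If the algorithm accepts by collapse at index $k$, we finish the construction as follows. The function $A_{k-1}$ is unbounded, since otherwise $tQ(A_{k-1}(t))\to\infty$ and $\tau_k$ would be finite. Choose $\tau>\tau_{k-1}$ with $A_{k-1}(\tau)\ge E_n$. Reset $\tau_k=\dots=\tau_n=\tau$, and perform Step 2 for these banks in turn. This is possible by (10), because $A_j(\tau)=A_{k-1}(\tau)$ for all $j\ge k$.

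*Part 2: acceptance implies attainability.* Put $p_{ik}=f_{ik}/m_i$. Add a bank $n+1$ with net worth $\tau_n$ and no interbank debt, and put $p_{i,n+1}=a_i/m_i$, using the final stocks. Take $\bar s=e$.

The network is acyclic, and banks $1,\dots,n$ have interbank share exactly $\theta$. The positive entries of $P$ lie on a monotone staircase in rows $1,\dots,n$ and columns $2,\dots,n+1$. So there are at most $2n-1$ of them.

We have $d_k(y)=m_k(y-\tau_k)^+$ for all $k\le n$. This is clear for $k=1$. Inductively, $w_k(y)=\sum_if_{ik}(y-\tau_i)^+$ is nondecreasing, equals $e_k$ at $\tau_k$, and has slope $m_k$ afterwards.

Since $\sum_ia_i\le1$, we have $w_{n+1}(y)\le y$, so bank $n+1$ does not default for $y\le\tau_n$. Hence $T_k=\tau_k$ for $k\le n$, and on $[0,\tau_n]$ we have $K=K_n$ and $A=A_n$. By Lemma 4,

$$
r_k=\max_{t\le\tau_k}tQ(A_{k-1}(t)),\qquad 2\le k\le n.
$$

If $\tau_k$ was set to a finite value in Step 1, this equals $\rho_k$ by continuity. If collapse occurred at index $k$, then $r_j\le\rho_k\le\rho_j$ for $k\le j\le n$.

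*Part 3: attainability implies acceptance.* Take any $\theta$-system that attains the targets, and let $K,A,C,H,T_j$ refer to it. We show by induction that the algorithm does not reject, and that after bank $k$ is processed,

$$
K'\ge K_k'\quad\text{on }[0,\infty). \tag{11}
$$

For $k=1$, we have $K(y)\ge(y-e_1)^+$ with equality for $y\le e_1$. So (11) follows from convexity.

Assume (11) for $k-1$. Then $\Delta=K-K_{k-1}$ is nonnegative and nondecreasing, and (3) gives $A\le A_{k-1}$. If $\tau_k=\infty$, the algorithm accepts and we are done. Suppose $\tau_k<\infty$.

For $2\le j\le k$, Lemma 4 gives $H(T_j)\le r_j\le\rho_k$. Hence, for all $t\le T_j$,

$$
tQ(A_{k-1}(t))\le tQ(A(t))\le\rho_k .
$$

It follows that $T_1\le T_j\le\tau_k$. Therefore

$$
A_{k-1}(\tau_k)\ge A(\tau_k)\ge C(\tau_k)\ge E_k,
$$

and the algorithm does not reject.

Let $i$ be the last stock used for bank $k$, and put $t=\tau_i<\tau_k$. All earlier stocks are now empty, and no later stock has been opened. The left side of (9) therefore equals $\sum_{l<i}\theta m_l(t-\tau_l)=\theta K_{k-1}(t)$. Since $L_k(t)=K_{k-1}(\tau_k)+M_k(t-\tau_k)$, identity (9) becomes

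$$
E_k+K_{k-1}(\tau_k)+M_k(t-\tau_k)=t+\theta K_{k-1}(t).
$$

Subtract this from (4) with $y=\tau_k$, and use $C(\tau_k)\ge E_k$. We obtain

$$
\big(K'(\tau_k)-M_k\big)(\tau_k-t)\ \ge\ \Delta(\tau_k)-\theta\Delta(t)\ \ge\ 0 .
$$

By convexity, $K'\ge M_k=K_k'$ on $[\tau_k,\infty)$. On $[0,\tau_k)$ we have $K_k'=K_{k-1}'$. This proves (11) and completes the proof of (i).

*Part 4: extremality.* Suppose there is no collapse. Part 2 gives $r_k=\rho_k$, and (11) with $k=n$ gives the claim about the multiplier.

Let $0<Y\le\rho_n$, and let $\hat y$ be the least root of $yQ(A_n(y))=Y$. Then $\hat y\le\tau_n$, so the constructed system has price $Y/\hat y$. Any $\theta$-system attaining the targets has $A\le A_n$, by (3) and (11). Its least root is thus at most $\hat y$, and by Lemma 4 its price is at least $Y/\hat y$. At $Y=0$ both prices equal 1. □

**Proof of Corollary 7.** Necessity is Theorem 6(i). When $Q\equiv1$, collapse cannot occur and $r_j=T_j$. In Part 2 above, omit bank $n+1$ and treat its claims as outside debt. The functions $d_1,\dots,d_n$ are unchanged, so $r_k=\rho_k$ and $K=K_n$ everywhere. The staircase now lies in an $(n-1)\times(n-1)$ array, so it has at most $2n-3$ entries. Minimality of the multiplier is (11). □

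**Proof of Corollary 8.** Suppose the targets are equal and $\tau_2<\infty$. Every $\tau_k$ computed by the algorithm equals $\tau_2$: these numbers are nondecreasing, and $A_{k-1}\le A_1$ gives $\tau_k\le\tau_2$. Hence $A_{k-1}(\tau_k)=A_1(\tau_2)$.

So the algorithm accepts exactly when $\tau_2=\infty$ or $A_1(\tau_2)\ge e_1+E$. Equivalently, $\tau_2\ge e_1+E/\theta$, which means $h(e_1+E/\theta)\le\rho$.

For the exponential $Q$, the function maximized in (5) increases on $[0,e_1]$. Beyond $e_1$ it equals $t\exp(-\gamma(1-\theta)e_1-\gamma\theta t)$. Its maximum is at $t=1/(\gamma\theta)\ge e_1$ and has the stated value. □

### A.3 Proofs for the Results in Section 4

**Lemma 13.** *For every $\theta$-system and every $g\ge0$ on $(e_1,\infty)$,*

$$
\sum_{j\ne1,\ T_j<\infty}e_j\,g(T_j)\le V(g).
$$

*Every sum in (6) equals the left side for some chain.*

**Proof.** We may assume that $V(g)<\infty$ and that the sum is not empty. Let $v(t)$ be the supremum (6) with $t_0=t$. For $e_1\le t<\tilde t$,

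$$
v(t)\ge\theta\big[(\tilde t-t)g(\tilde t)+v(\tilde t)\big]. \tag{12}
$$

In particular, $v$ is finite on $[e_1,\infty)$.

Sort the banks with finite $T_j$, and run the algorithm with $Q\equiv1$ and targets $T_j$. By Theorem 6 it accepts, with $\tau_j=T_j$. Using (12) and $\sum_jf_{ij}\le\theta m_i$, we get

$$
\sum_{j\ge2}\big[e_jg(\tau_j)+m_jv(\tau_j)\big]
=\sum_{i<j}f_{ij}\big[(\tau_j-\tau_i)g(\tau_j)+v(\tau_j)\big]
\le\sum_{i\ge1}m_iv(\tau_i).
$$

Cancelling the common terms leaves $\sum_{j\ge2}e_jg(T_j)\le v(e_1)=V(g)$.

Given $e_1=t_0<\dots<t_J$, take the chain with $p_{k,k+1}=\theta$ and $e_{k+1}=\theta^k(t_k-t_{k-1})$ for $k=1,\dots,J$. By induction, $d_{k+1}(y)=\theta^k(y-t_k)^+$. So $T_{k+1}=t_k$, which proves the last claim. □

**Proof of Theorem 9.** By (3) and $K(y)\ge(y-e_1)^+$, we have $A\le A_1$ and hence $H\ge h$. By Lemma 4, a bank $j\neq 1$ defaults with probability at most $g(T_j)$, and never if $T_j=\infty$. Lemma 13 then gives $\Gamma\le V(g)$.

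If $Q\equiv1$, the default probability is exactly $g(T_j)$. The chains of Lemma 13 then prove (i).

For the lower bound in (ii), let $G=\sup_{t>e_1}(t-e_1)g(t)$. The $k$th term in (6) is at most $\theta^kG$, so $V(g)\le\theta G/(1-\theta)$.

Now take the two-bank chain with $p_{12}=\theta$, $e_2=\theta(t-e_1)$, and $\bar s=e$. It has $T_2=t$ and $A=A_1$ on $[0,t]$. By Lemma 4, $\mathbb E\,X(Y)=\theta(t-e_1)g(t)$. Hence $\Gamma\ge\theta G\ge(1-\theta)V(g)$. □

**Proof of Corollary 10.** For $t\ge e_1$, let $g(t)=\mathbb P(Y>t)$, $\mu(t)=\mathbb E(Y-t)^+$, and $\sigma(t)=\sigma+\xi(t-e_1)$. Then $\mu=\sigma(\cdot)\,g/(1-\xi)$.

Let $v_J(t)$ be the supremum (6) started at $t_0=t$ and restricted to at most $J$ terms. Thus $v_0=0$ and

$$
v_{J+1}(t)=\theta\sup_{\tilde t>t}\big[(\tilde t-t)g(\tilde t)+v_J(\tilde t)\big].
$$

Suppose $v_J=\kappa_J\mu$ with $0\le\kappa_J<1$, and put $\alpha=1-\xi(1-\kappa_J)>0$. If $g(t)=0$, then $v_{J+1}(t)=\mu(t)=0$. Otherwise write $\tilde t=t+z\sigma(t)$. The bracket vanishes if $1+\xi z\le0$, and otherwise equals

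$$
\mu(t)\,(\kappa_J+\alpha z)(1+\xi z)^{-1/\xi}.
$$

Its derivative in $z$ has the sign of $(1-\xi)(1-\kappa_J-\alpha z)$. The maximum is therefore at $z=(1-\kappa_J)/\alpha>0$, where $\kappa_J+\alpha z=1$ and $1+\xi z=1/\alpha$.

Hence $v_{J+1}=\kappa_{J+1}\mu$, where $\kappa_{J+1}$ is the right side of (7) evaluated at $\kappa_J$. For $\xi=0$ the same computation applies, with $\exp(-z)$ in place of $(1+\xi z)^{-1/\xi}$.

The right side of (7) is continuous, positive, and strictly increasing on $[0,1]$, with value $\theta$ at 1. So $\kappa_J$ increases from $\kappa_0=0$ to the least root, which lies in $(0,\theta)$. Theorem 9(i) completes the proof. □

**Proof of Corollary 11.** The integral equals $\sum_{j\ne1}e_j/(T_j-e_1)$. Apply Lemma 13 with $g(t)=1/(t-e_1)$. The $k$th term of (6) is at most $\theta^k$. It tends to $\theta^k$ if $t_k=e_1+B^k$ for $k\ge 1$ and $B\to\infty$. Thus $V(g)=\theta/(1-\theta)$, which gives the upper bound and its sharpness.

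For the lower bound, $w_j(y)\ge p_{1j}(y-e_1)$ implies $e_j/(T_j-e_1)\ge p_{1j}$. Summing over $j\ne1$ gives $\theta_1$. Equality holds when bank 1 is the only bank with interbank debt. □
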